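# Nonconvex Decentralized Bilevel Optimization with a Vanishing PL Constant under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods that find small hypergradients for a nonconvex lower level assume that $\delta f+g$ satisfies the Polyak-Łojasiewicz (PL) condition with a constant independent of the penalty parameter $\delta$. This assumption fails as soon as the upper level prefers one lower-level solution to another. We ask how fast the constant may vanish, and we answer the question for constants of order $\delta^\alpha$. The hyper-objective is differentiable for every $\alpha<2$, and we find the sharp Hölder exponent of its gradient. We then develop a decentralized first-order algorithm that first descends and then ascends in the upper-level variable. For $1\le\alpha<2$ and noise with a finite $s$-th moment, we prove that its sample complexity is optimal up to logarithms in the accuracy, the noise level, and the number of workers. At $\alpha=1$ and $s=2$, the exponent equals the optimal one for a strongly convex lower level. At $\alpha=2$, no dimension-free guarantee exists, even with exact gradients.

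## 1 Introduction

In bilevel optimization, an upper-level loss $f$ is minimized over the minimizers of a lower-level loss $g$. When the lower level trains an over-parameterized model, $g$ has many minimizers and the gradient noise may have infinite variance. Zhang, Zhang, Liang, and Gao [1] recently addressed both features in the decentralized setting. Following [2, 3], they assume that $g$ and the penalty function $h_\delta=\delta f+g$ are $\mu$-PL in the lower-level variable, with $\mu$ independent of $\delta$.

However, the condition on $h_\delta$ is much stronger than the condition on $g$. For $g=y_1^2/2$ and $f=\|y-x\|^2/2$ with $x,y\in\mathbb R^2$, the PL constant of $h_\delta$ is exactly $\delta$. It degenerates whenever $f$ distinguishes between lower-level solutions [4]. The existing bounds cannot absorb this. They require $\delta=O(\epsilon/\kappa^3)$, where $\kappa$ is the condition number, and this is impossible when $\kappa$ grows like $1/\delta$. We therefore ask:

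> *If $h_\delta$ is only $\mu\delta^\alpha$-PL, for which $\alpha$ can a point with a small hypergradient be found, and at what cost?*

This question presents three challenges.

1. **The usual stability estimate stops at $\alpha=1$.** It places the minimizers of $h_\delta$ within $O(\delta^{1-\alpha})$ of a given lower-level solution. For $\alpha\ge1$, it does not even suggest that a hypergradient exists.
2. **Accurate hypergradients are expensive.** The preferred lower-level solution can be badly conditioned, so recomputing it at each iteration is wasteful.
3. **A hard instance must be PL for all small $\delta$ at once.** An algorithm may solve the better conditioned problems with larger $\delta$, and their solutions must not reveal the answer.

We resolve these challenges and show that **the threshold is $\alpha=2$**. Let $m=s/(s-1)$, where $s\in(1,2]$ is the tail index. For $1\le\alpha<2$, a fixed network, and a fixed positive noise level, the optimal number of samples is $\tilde\Theta(\epsilon^{-e})$, where

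$$
e=\max\left\{\frac{4(1+m)}{3-\alpha},\ \frac{\alpha-1+2m}{2-\alpha}\right\}.
$$

For exact gradients, the same formula holds with $m=0$.

## 2 Related Work

### 2.1 Bilevel Optimization with a Nonconvex Lower Level

For $\alpha=0$, [2] proved differentiability of the hyper-objective, and [3] obtained the complexities $\tilde O(\epsilon^{-2})$ with exact gradients and $\tilde O(\epsilon^{-6})$ with finite variance. The exponent $6$ is optimal already for a strongly convex lower level [7, 8]; see [9] for an earlier bound with a restricted oracle. None of these results allows the PL constant to vanish.

The closest work is that of Masiha, Shen, Kiyavash, and He [4]. They observe that a nontrivial choice among lower-level solutions forces a PL constant $O(\delta)$. For compact solution manifolds of dimension $k$, they prove differentiability when the choice is unique. If it is also nondegenerate, their method needs $\mathrm{poly}(\epsilon^{-k})$ queries. Their assumptions and ours are incomparable. Our bounds are dimension-free and allow degenerate and nonunique choices.

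Without any condition on $h_\delta$, [6] finds points with a small KKT residual. Under a lower-level error bound, [5] proves that the hyper-objective is weakly concave and, given approximate values of it, finds points near approximate Clarke stationary points. We use the residual of [6] and a form of this weak concavity. Neither guarantee bounds the hypergradient at the returned point in our setting.

### 2.2 Heavy-Tailed Noise and Lower Bounds

Optimal single-level rates under heavy-tailed noise are known on one machine [14, 15] and on networks [16]. For bilevel problems with $\alpha=0$, [1] states the bound $O(\epsilon^{-5m/2}/((1-\lambda)^2K))$ for $K$ workers, spectral gap $1-\lambda$, and smooth sample functions. We handle the noise and the network with standard tools. The new parts of our analysis concern the bilevel geometry.

Our lower bound uses zero-chains [12], the smooth progress indicator and rare-event oracle of [11], and a PL chain in the spirit of [13]. Hiding the next link of a chain in a scalar lower-level variable follows [8, 9]. The new ingredient is a family of chains that retract as $\delta$ grows while the penalty function remains PL.

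## 3 Problem Setup

### 3.1 Problem Definition

There are $K$ workers, and worker $k$ holds $f^{(k)}$ and $g^{(k)}$. With $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$, the problem is

$$
\min_x\ \Phi(x),\qquad \Phi(x)=\inf_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_yg(x,y).
$$

The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$. In a *sampling round*, each worker draws a fresh sample and evaluates its stochastic gradients at up to two points. In a *communication round*, neighbors exchange one vector.

### 3.2 Residual Reformulation

Write $w=(x,y)$ and $\mathcal M=\{w:y\in Y^*(x)\}$. Let $\nabla_1,\nabla_2$ be the gradients in $x$ and $y$. At $w\in\mathcal M$, let $J$ and $H$ be the derivatives of $\nabla_2g$ in $x$ and $y$. Using the pseudoinverse $H^\dagger$, define

$$
v(w)=-H^\dagger\nabla_2f(w),\qquad r(w)=(r_1,r_2)=\nabla f(w)+\big(J^\top v(w),\,Hv(w)\big).
$$

Here $r_1$ is the usual hypergradient formula, and $r_2$ is the projection of $\nabla_2f$ onto $\ker H$. We call $w\in\mathcal M$ *selected* if $f(w)=\Phi(x)$ and $r_2(w)=0$.

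### 3.3 Assumptions

A function $h$ is $\mu$-PL if $\|\nabla h\|^2\ge2\mu(h-\inf h)$ everywhere.

**Assumption 3.1.** There are constants $L\ge\mu>0$ and $\Delta>0$ such that:

1. $\nabla f$, $\nabla g$, and $\nabla^2g$ are $L$-Lipschitz, and each $g(x,\cdot)$ is $\mu$-PL.
2. $\Phi\ge0$ and $\|\nabla_2f\|\le L(1+\max\{f,0\})$.
3. $f(0)\le\Delta$ and $\|\nabla_2g(0)\|\le\Delta$.

The growth condition covers the bounded gradients assumed in [1, 2, 3]. For $L\ge1$, it also covers every nonnegative $L$-smooth loss.

**Assumption 3.2 (Vanishing PL constant).** There are $\alpha\ge0$ and $\bar\delta\in(0,1]$ such that $h_\delta(x,\cdot)$ is $\mu\delta^\alpha$-PL for all $x$ and all $\delta\in(0,\bar\delta]$.

The case $\alpha=1$ includes convex $g(x,\cdot)$ with strongly convex $f(x,\cdot)$. It is also what the usual over-parameterization argument gives. Indeed, let $g=\frac12\|G\|^2$ and $f=\frac12\|F\|^2$, and let the Jacobian of $(G,F)$ in $y$ have full row rank with singular values at least $\sqrt\mu$. Then $\|\nabla_2h_\delta\|^2\ge\mu(\|G\|^2+\delta^2\|F\|^2)\ge2\mu\delta h_\delta$.

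**Assumption 3.3 (Heavy-tailed noise).** Samples are independent. The stochastic gradients of $f^{(k)}$ and $g^{(k)}$ are unbiased and have $s$-th central moments at most $\sigma^s$, where $s\in(1,2]$ and $\sigma\ge0$.

**Assumption 3.4.** The communication graph supports a symmetric doubly stochastic matrix whose second largest eigenvalue in modulus has modulus $\lambda<1$.

**Notations.** We set $\kappa=L/\mu$, $m=s/(s-1)$, and $\theta=\min\{1,2-\alpha\}$. Positive constants $c,C$ may depend on $L,\mu,\Delta,\bar\delta,\alpha,s$, but never on the dimension.

## 4 Decentralized Descent-Then-Ascent Algorithm

### 4.1 Algorithm Design

Algorithm 1 has two phases, with tolerances

$$
\tau_1=\epsilon^{2/(1+\theta)},\qquad \tau_2=\epsilon^{1/\theta}\le\tau_1.
$$

The step size $\eta$ is a small constant. In a phase with tolerance $\tau$, we set $N=\lceil6\kappa\log(1/\tau)\rceil$ and $\delta=c\eta^2\tau/N^3$. A hat denotes an estimate with error at most $\delta$ that is shared by all workers (Lemma A.4). As in [10], we avoid second derivatives by finite differences:

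$$
U(v)=(U_1,U_2)=\nabla f(x,y)+\frac{\nabla g(x,y+\delta v)-\nabla g(x,y)}{\delta}.
$$

There are two subroutines.

- **Restore**$(x,y)$: repeat $y\leftarrow y-\widehat{\nabla_2g}(x,y)/L$ for $N$ steps and return $y$.
- **Residual**$(x,y)$: from $v=0$, repeat $v\leftarrow v-\hat U_2(v)/L$ for $N$ steps and return $\hat U(v)$.

> **Algorithm 1: D-DTA**
>
> Start at $(x,y)=0$. For phase $i=1,2$:
>
> 1. Set $\tau=\tau_i$, $x^{\rm ref}=x$, and $y\leftarrow\mathrm{Restore}(x,y)$.
> 2. Compute $\tilde r=\mathrm{Residual}(x,y)$.
> 3. In phase 1, set $\tilde q=-\tilde r_1$. In phase 2, set $\tilde q=\tilde r_1-(x-x^{\rm ref})/\eta^2$.
> 4. If $\|(\tilde q,\tilde r_2)\|\le\tau$, end the phase.
> 5. Set $x\leftarrow x+\eta^2\tilde q$, then $y\leftarrow\mathrm{Restore}(x,y-\eta\tilde r_2)$, and go to Step 2.
>
> Return $x$.

### 4.2 Convergence Rate

For $\alpha<2$, define

$$
T_1=\tau_1^{-2},\qquad T_2=\tau_2^{\theta-1},\qquad
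\mathcal N(\epsilon)=\sum_{i=1}^2T_i\left(1+\frac1K\Big(\frac{\sigma}{\tau_i^2}\Big)^m\right).
$$

**Theorem 4.1.** Under Assumptions 3.1–3.4 with $\alpha<2$, the function $\Phi$ is differentiable. For all sufficiently small $\epsilon$, with probability at least $1-\beta$, Algorithm 1 returns a point with $\|\nabla\Phi(x)\|\le C\epsilon$ using $\tilde O(\mathcal N(\epsilon))$ sampling rounds and $\tilde O((T_1+T_2)/\sqrt{1-\lambda})$ communication rounds. Here $\tilde O$ hides logarithms in $1/\epsilon$, $1/\beta$, and $K$.

**Theorem 4.2.** There are absolute constants $L,\mu,\Delta,\bar\delta$ for which the following statements hold for every randomized algorithm, even with free communication.

1. Let $1\le\alpha<2$ and let $\epsilon$ be small. If the algorithm uses at most $c\,\mathcal N(\epsilon)$ sampling rounds, then on some instance satisfying Assumptions 3.1–3.3, its output has $\|\nabla\Phi\|>\epsilon$ with probability at least $2/3$.
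2. Let $\alpha=2$ and $\sigma=0$. There is an absolute constant $\epsilon>0$ for which the same conclusion holds for every dimension-free number of rounds. The instance has a differentiable $\Phi$.

**Theorem 4.3.** Under Assumptions 3.1 and 3.2:

1. If $\alpha<1$, then $f(x,\cdot)$ is constant on $Y^*(x)$. If $\nabla_2f$ is globally bounded, this holds for every $\alpha$.
2. If $\alpha<2$, then $\nabla\Phi$ is locally $\theta$-Hölder.
3. For every $\alpha\in(1,2]$, there is an instance with $\Phi(x)=C+\frac32x^2-c|x|^{3-\alpha}$. Hence $\theta$ is sharp, and $\Phi$ need not be differentiable at $\alpha=2$.

These theorems have the following consequences.

1. **Choosing among lower-level solutions is free at $\alpha=1$.** For $\alpha\le1$, the cost is $\tilde O(\epsilon^{-2}+\sigma^m\epsilon^{-2-2m}/K)$. For $s=2$, this is the optimal exponent $6$ of the strongly convex case [7, 8].
2. **Both phases matter.** With $s=2$, the first term dominates near $\alpha=1$. At $\alpha=3/2$, the two exponents are $8$ and $9$.
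3. **The speedup in $K$ is linear** in the noise-dominated regime, and the sample bound does not involve the spectral gap.
4. **The bounded-gradient assumption must be relaxed too.** The first sentence of Theorem 4.3(1) is essentially the observation in [4]. The second shows that weakening the PL constant alone would not allow any choice.
5. **Smooth samples reduce the cost.** If the stochastic gradients of $g^{(k)}$ are $L$-Lipschitz in $s$-th mean, then $\sigma/\tau_i^2$ can be replaced by $(1+\sigma)/\tau_i$ in Theorem 4.1. The mean-square bound used in the proofs of [1] implies this condition. For $\alpha\le1$, the noise exponent becomes $2+m$, which is below the exponent $5m/2$ of [1] for every $s$.

Theorem 4.2 concerns the class defined above. It makes no claim about smooth samples or about $f$ with a Lipschitz Hessian. We do not optimize the dependence on $\kappa$.

### 4.3 Proof Sketch

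For the first challenge, we move from $\delta$ to $\delta/2$ through a corrected point at which $\nabla_2h_{\delta/2}=O(\delta^2)$. Each move has length $O(\delta^\theta)$, and these lengths are summable when $\alpha<2$.

For the second challenge, phase 1 only makes $f(w)-\Phi(x)=O(\epsilon^2)$ and $r_1=O(\epsilon)$. The hypergradient may still be much larger than $\epsilon$. However, $\Phi$ then lies below a parabola whose minimum is within $O(\epsilon^2)$ of $\Phi(x)$. Thus there is an approximately stationary point within distance $O(\epsilon)$ *uphill*, and phase 2 finds it. The high accuracy $\tau_2$ is paid for only once.

For the third challenge, we place chains inside the lower-level solution set. Their lengths are controlled by a nearly flat variable. A larger $\delta$ displaces this variable and shortens the chains from their far ends, which reveals no new coordinate.

## 5 Conclusion

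A uniform PL constant for the penalty function is unnecessary. A constant of order $\delta$ already lets the upper level choose among lower-level solutions, at the finite-variance rate of the strongly convex case. A constant of order $\delta^\alpha$ with $1<\alpha<2$ has a polynomial cost, which we determined up to logarithms under heavy-tailed noise. At order $\delta^2$, both differentiability and dimension-free tractability fail.

## Appendix A: Main Proof

Appendices A.1–A.3 prepare the upper bound, which is proved in A.4. Appendix A.5 constructs the hard instances. Appendices A.6 and A.7 prove Theorems 4.2 and 4.3.

### A.1 Supporting Terminologies and Lemmas

We use four known facts.

- **(F1)** [17] If $h$ is $\mu$-PL with Lipschitz gradient, its gradient flow from $y$ converges exponentially to a minimizer and has length at most $\|\nabla h(y)\|/\mu$. This gives the *error bound* $\operatorname{dist}(y,\arg\min h)\le\|\nabla h(y)\|/\mu$. The convergence is locally uniform, so the limit is continuous in $y$.
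- **(F2)** [18] The minimizers of a $C^2$ PL function form a $C^1$ submanifold without boundary.
- **(F3)** [20] For matrices of equal size, $\|A^\dagger-B^\dagger\|\le3\max\{\|A^\dagger\|,\|B^\dagger\|\}^2\|A-B\|$.
- **(F4)** [14] For martingale differences $X_t$ in a Euclidean space and $s\in(1,2]$, $\mathbb E\|\sum_tX_t\|\le2\sqrt2\,\mathbb E(\sum_t\|X_t\|^s)^{1/s}$.

Let $\mathcal M_B=\{w\in\mathcal M:f(w)\le B\}$. In A.1–A.3, constants may also depend on $B$. They do not depend on $\eta$ or $\tau$.

**Lemma A.1.** On $\mathcal M$, the nonzero eigenvalues of $H$ lie in $[\mu,L]$, and $\operatorname{range}J\subseteq\operatorname{range}H$. For $w\in\mathcal M_B$, $w'\in\mathcal M$, and any $x'$,

$$
\|r(w)\|\le C,\qquad\|r(w')-r(w)\|\le C\|w'-w\|,\tag{A.1}
$$

$$
|f(w')-f(w)-\langle r(w),w'-w\rangle|\le C\|w'-w\|^2,\tag{A.2}
$$

$$
\Phi(x')\le f(w)+\langle r_1(w),x'-x\rangle+C\|x'-x\|^2.\tag{A.3}
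$$

*Proof.* We have $H\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $l$ gives $l^2\ge\mu l$. For a direction $d$, the error bound gives $y_t\in Y^*(x+td)$ with $\|y_t-y\|=O(t)$. Then $0=tJd+H(y_t-y)+O(t^2)$. Projecting onto $\ker H$, dividing by $t$, and letting $t\to0$ proves the range inclusion.

The Lipschitz bound in (A.1) follows from (F3) and $\|\nabla_2f(w)\|\le L(1+B)$. The function $f+\langle v(w),\nabla_2g\rangle$ is $C$-smooth, equals $f$ on $\mathcal M$, and has gradient $r(w)$ at $w$. This proves (A.2).

Let $d_1=x'-x$ and $d=(d_1,-H^\dagger Jd_1)$. By the range inclusion, $\|\nabla_2g(w+d)\|\le C\min\{\|d_1\|,\|d_1\|^2\}$. The error bound gives $w+d+(0,e)\in\mathcal M$ with a bound of the same form on $\|e\|$. Since $r_2\perp\operatorname{range}H^\dagger$, (A.2) implies (A.3). Finally, (A.3) and $\Phi\ge0$ bound $r_1$, and $\|r_2\|\le\|\nabla_2f\|$. ∎

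### A.2 Characterizing the Selected Solutions

**Lemma A.2.** Let $\alpha<2$, $w=(x,z)\in\mathcal M_B$, and $\rho=\|r_2(w)\|$. There is a selected point $(x,z^\circ)$ such that

$$
\|z-z^\circ\|\le C\rho^\theta,\qquad f(w)-\Phi(x)\le C\rho^{1+\theta}.
$$

*Proof.* Increasing $\alpha$ weakens Assumption 3.2, so we may take $\alpha=2-\theta$. We suppress $x$.

*From $Y^*$ to a minimizer of $h_\delta$.* For $z'\in Y^*$ with $f(z')\le C$, Taylor's formula gives

$$
\nabla_2h_\delta(z'+\delta v(z'))=\delta r_2(z')+O(\delta^2).\tag{A.4}
$$

If $\|r_2(z')\|\le C\delta$, the error bound therefore gives a minimizer of $h_\delta$ within $C\delta+C\delta^{2-\alpha}\le C\delta^\theta$ of $z'$.

*From a minimizer $y$ of $h_\delta$ to $Y^*$.* Comparison with points of $Y^*$ gives $f(y)\le\Phi\le B$. Hence $\|\nabla_2g(y)\|=\delta\|\nabla_2f(y)\|\le C\delta$, and some $z''\in Y^*$ has $\|z''-y\|\le C\delta$. Moreover,

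$$
0=\nabla_2h_\delta(y)=\delta\nabla_2f(z'')+H(z'')(y-z'')+O(\delta^2).
$$

Projecting onto $\ker H(z'')$ gives $\|r_2(z'')\|\le C\delta$. Also $f(z'')\le\Phi+C\delta$. These constants do not depend on $z'$.

Now take $\delta\in(0,\bar\delta]$ with $\rho\le L(1+B)\delta/\bar\delta$. Starting at $z_0=z$, apply both steps with $\delta_j=2^{-j}\delta$ to obtain $z_{j+1}$. Then $\|z_{j+1}-z_j\|\le C\delta_j^\theta$. The limit $z^\circ$ is selected, and $\|z-z^\circ\|\le C\delta^\theta$.

For the value bound, fix $v=v(z)$. For every $z'\in Y^*$,

$$
\frac{h_\delta(z'+\delta v)-\min g}{\delta}=f(z')+\delta\Big[\langle\nabla_2f(z'),v\rangle+\tfrac12v^\top H(z')v\Big]+O(\delta^2).
$$

The bracket is $C$-Lipschitz in $z'$. Subtracting the cases $z'=z$ and $z'=z^\circ$, and using (A.4) with the PL inequality, we obtain

$$
f(z)-\Phi\le\frac{h_\delta(z+\delta v)-\min h_\delta}{\delta}+C\delta^{1+\theta}\le C\delta^{3-\alpha}+C\delta^{1+\theta}=C\delta^{1+\theta}.
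$$

If $\rho>0$, choose the smallest admissible $\delta$. If $\rho=0$, letting $\delta\to0$ shows that $w$ itself is selected. ∎

**Lemma A.3.** For $\alpha<2$, $\Phi$ has a locally $\theta$-Hölder gradient, and

$$
\|\nabla\Phi(x)-r_1(w)\|\le C\|r_2(w)\|^\theta\qquad(w\in\mathcal M_B).\tag{A.5}
$$

*Proof.* Let $w=(x,y)$ be selected and let $t=\|x'-x\|$ be small. The error bound gives $w'=(x',y')\in\mathcal M$ within $Ct$ of $w$, and $\|r_2(w')\|\le Ct$ by (A.1). By Lemma A.2, a selected point $w''$ over $x'$ lies within $Ct^\theta$ of $w$. Thus $\|r_1(w'')-r_1(w)\|\le Ct^\theta$.

Applying (A.3) at both $w$ and $w''$ gives

$$
|\Phi(x')-\Phi(x)-\langle r_1(w),x'-x\rangle|\le Ct^{1+\theta}.
$$

Hence $\nabla\Phi=r_1$ at selected points, and the Hölder bound follows. Lemma A.2 and (A.1) then give (A.5). ∎

### A.3 Bounding Estimation and Update Errors

**Lemma A.4.** Suppose each worker has an unbiased estimator of a local vector, with $s$-th central moment at most $\varsigma^s$. With probability $1-\beta'$, the workers can agree on a vector within $\delta$ of the average of the local vectors. Up to a factor $O(\log(2/\beta'))$, this takes $1+(\varsigma/\delta)^m/K$ sampling rounds and $\log(2K)/\sqrt{1-\lambda}$ communication rounds.

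*Proof.* A scaled Chebyshev polynomial of degree $O(\log(2K)/\sqrt{1-\lambda})$ equals $1$ at $1$ and has modulus below $1/K$ on $[-\lambda,\lambda]$. Applied to the mixing matrix, it gives a matrix with positive entries. Its degree therefore bounds the diameter, and exact averages can be computed along a breadth-first tree in the stated time.

By (F4), the average of $b=\lceil C(\varsigma/\delta)^m/K\rceil$ samples per worker has expected error at most $2\sqrt2\varsigma(Kb)^{-1/m}\le\delta/12$. It is $\delta/3$-accurate with probability at least $3/4$. Among $O(\log(2/\beta'))$ independent copies, a majority are $\delta/3$-accurate with probability $1-\beta'$. As in [21], return a copy within $2\delta/3$ of a majority of the copies. ∎

In the next two lemmas, $\tau$ and $\eta$ are small and all estimates are $\delta$-accurate.

**Lemma A.5.**

1. If $\|\nabla_2g(x,y)\|\le1/\tau$, then Restore moves $y$ by at most $C(\|\nabla_2g(x,y)\|+N\delta)$ and ends within $C\delta$ of $Y^*(x)$. Here $C$ depends only on $L,\mu$.
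2. If its input is within $C\delta$ of $w\in\mathcal M_B$, then Residual returns $\tilde r$ with $\|\tilde r-r(w)\|\le\eta^2\tau$.

*Proof.* (1) The lower-level gaps satisfy $e_{j+1}\le(1-1/\kappa)e_j+\delta^2/(2L)$. Hence

$$
\|\nabla_2g(x,y_j)\|\le\sqrt\kappa\big((1-1/\kappa)^{j/2}\|\nabla_2g(x,y)\|+\delta\big).
$$

Sum these bounds for the movement. For the final distance, use the error bound, $(1-1/\kappa)^{N/2}\le\tau^3$, and $\tau^2\le\delta$.

(2) Taylor's formula gives $\hat U(v)=\nabla f(w)+(J^\top v,Hv)+O(\delta(1+\|v\|)^2)$. Since $\|I-H/L\|\le1$, induction gives $\|v_j\|\le(2+B)j$. Thus $v_N$ is within $C\delta N^3$ of the error-free iterate $v_N'$, which satisfies $\|H(v_N'-v(w))\|\le C(1-1/\kappa)^N$. Since $J^\top=J^\top H^\dagger H$, the total error is at most $C\delta N^3$. This is at most $\eta^2\tau$ for a small constant $c$ in the definition of $\delta$. ∎

To each restored iterate, we attach a nearest point of $\mathcal M$ with the same $x$, called its *shadow*.

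**Lemma A.6.** Let $w\in\mathcal M_B$ and $w^+$ be the shadows before and after Step 5. Put $\rho=\|r_2(w)\|$, and suppose $d=\eta^2\tilde q$ has norm at most $1$. Then

$$
\|w^+-w\|\le C(\|d\|+\eta\rho+\eta^2\tau),\tag{A.6}
$$

$$
f(w^+)\le f(w)+\langle r_1,d\rangle-\frac\eta2\rho^2+\frac C\eta\|d\|^2+C\eta^3\tau^2.\tag{A.7}
$$

*Proof.* We have $Hr_2=0$ and $\rho\le C$. By Taylor's formula at $w$, the input to Restore has $\|\nabla_2g\|\le C(\|d\|+\eta^2\rho+\eta^2\tau)$. Lemma A.5 gives $w^+-w=(d,-\eta r_2+e)$, with a bound of the same form on $\|e\|$. This proves (A.6). By (A.2),

$$
f(w^+)\le f(w)+\langle r_1,d\rangle-\eta\rho^2+\rho\|e\|+C\|w^+-w\|^2.
$$

Young's inequality gives (A.7) for small $\eta$. ∎

### A.4 Proof of Theorem 4.1

Differentiability is Lemma A.3. Suppose first that all estimates are accurate. By Lemma A.5(1), the first shadow satisfies $f\le B_0$ for a constant $B_0$. Set $B=B_0+2$, choose $\eta$ small, and then take $\epsilon$ small.

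**Phase 1.** Whenever Step 5 is executed, $\|r\|\ge\tau_1/2$. With $d=-\eta^2\tilde r_1$, (A.7) gives

$$
f(w^+)\le f(w)-\tfrac12\eta^2\|r\|^2+C\eta^3\tau_1^2\le f(w)-\eta^2\tau_1^2/16.
$$

The shadows remain in $\mathcal M_{B_0}$. Since $f\ge0$ on $\mathcal M$, the phase ends in $O(T_1)$ steps with $\|r\|\le2\tau_1$.

**Phase 2.** The initial restoration moves the shadow by at most $C\tau_1$. Call the new shadow $w^{\rm ref}$. On $\mathcal M$, define

$$
q(w)=r_1(w)-\frac{x-x^{\rm ref}}{\eta^2},\qquad
W(w)=f(w)-\frac{\|x-x^{\rm ref}\|^2}{2\eta^2}+\|q(w)\|^2.
$$

Also let $\tilde\Phi(x)=\Phi(x)-\|x-x^{\rm ref}\|^2/(2\eta^2)$. Since $\|r(w^{\rm ref})\|\le C\tau_1$, Lemma A.2 gives

$$
W(w^{\rm ref})\le\Phi(x^{\rm ref})+C\tau_1^{1+\theta}=\Phi(x^{\rm ref})+C\epsilon^2.\tag{A.8}
$$

For $w\in\mathcal M_B$ and all $x'$, (A.3) and Young's inequality give

$$
\tilde\Phi(x')\le W(w)-\|q\|^2+\langle q,x'-x\rangle-\frac{\|x'-x\|^2}{4\eta^2}
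\le W(w)-\frac{\|x'-x\|^2}{8\eta^2}.\tag{A.9}
$$

We show by induction that $w\in\mathcal M_B$ and $W(w)\le W(w^{\rm ref})$. Given these, (A.8) and (A.9) at $x'=x^{\rm ref}$ imply

$$
\|x-x^{\rm ref}\|\le C\eta\epsilon.\tag{A.10}
$$

Thus $f(w)\le B_0+1$ and $\|d\|\le C\eta^2+C\eta\epsilon$. By (A.7), $w^+\in\mathcal M_B$.

The update gives $q(w^+)=r_1(w^+)-\tilde r_1$. By (A.1) and (A.6),

$$
\|q(w^+)\|\le C(\eta^2\|q\|+\eta\rho+\eta^2\tau_2).
$$

By (A.7), the change in $W-\|q\|^2$ is at most

$$
\langle q,d\rangle-\frac{\|d\|^2}{4\eta^2}-\frac\eta2\rho^2+C\eta^3\tau_2^2
\le\eta^2\|q\|^2-\frac\eta2\rho^2+C\eta^3\tau_2^2.
$$

Let $\chi=\|(q,r_2)\|$, which is at least $\tau_2/2$ whenever a step is executed. The last two bounds give

$$
W(w^+)\le W(w)-\eta\chi^2/8,\tag{A.11}
$$

completing the induction.

Put $G=W-\sup\tilde\Phi$. Since $\chi$ is bounded, (A.9) and Lemma A.2 give

$$
0\le G\le f(w)-\Phi(x)+\|q\|^2\le C\chi^{1+\theta}.
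$$

By (A.11), each step multiplies $G$ by at most $1-c\eta\tau_2^{1-\theta}$, and a step can occur only if $G\ge\eta\tau_2^2/32$. The phase therefore ends in $O(T_2\log(1/\epsilon))$ steps. At that time $\chi\le2\tau_2$, so (A.5) and (A.10) give

$$
\|\nabla\Phi(x)\|\le\|q\|+\|x-x^{\rm ref}\|/\eta^2+C\rho^\theta=O(\epsilon).
$$

**Cost.** Each iteration uses $O(N)$ estimates. Apply Lemma A.4 with $\varsigma=3\sigma/\delta$, conditionally on the past, and take a union bound. Since $\delta$ equals $\tau_i$ up to logarithmic factors, the stated costs follow.

For smooth samples, use the same sample at both points of $U(v)$. Then $\varsigma\le\sigma+2L\|v\|\le\sigma+CN$, which proves consequence 5. ∎

### A.5 Constructing the Hard Instances

From here through A.6, notation is local, $\theta=2-\alpha\in[0,1]$, and $\tau>0$ is small. Constants in this subsection are absolute. Set

$$
R_0=2^{-8},\quad\bar\delta=2^{-5},\quad R=\tau+R_0\tau^\theta,\quad\nu=\tau/R,\quad n=\lceil R/\tau\rceil.
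$$

Let $\psi(0)=0$, and let $\psi'$ on $[0,\infty)$ be the inverse of

$$
l\longmapsto l\,\big(1+R_0\max\{l,\tau\}^{\theta-1}\big).
$$

Then $\psi'$ is $1$-Lipschitz. The ratio

$$
\gamma(t)=\psi'(t)/t=\big(1+R_0\max\{\psi'(t),\tau\}^{\theta-1}\big)^{-1}
$$

is nondecreasing, is at most $1$, and equals $\nu$ on $[0,R]$. For $t\ge1/2$, we have $\psi'(t)\ge1/4$ and $\gamma(t)\ge1/2$. Thus $\psi(\|a\|)$ is $1$-smooth and is at least $\|a\|^2/4-1$.

**Lemma A.7.** Let $a_0$ be one coordinate of $a$. Suppose $Z\in C^2$ grows at most linearly, $\|\nabla^2Z(a)\|\le\gamma(\|a\|)/4$ everywhere, and $|\partial_{a_0}Z|\le\tau$ for $\|a\|\le1$. Then $A_0=\psi(\|a\|)-Z$ is strongly convex, and

$$
P_0(a,b)=A_0(a)+2b^2-b(1+a_0)+b^2/(2\delta)
$$

is $c\delta^{1-\theta}$-PL for $0<\delta\le\bar\delta$.

*Proof.* Write $\gamma=\gamma(\|a\|)$ and $\gamma'=\gamma(\|a'\|)$. We have

$$
\langle\gamma a-\gamma'a',a-a'\rangle=\tfrac{\gamma+\gamma'}2\|a-a'\|^2+\tfrac{\gamma-\gamma'}2(\|a\|^2-\|a'\|^2),
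$$

and the last term is nonnegative. On the segment from $a$ to $a'$, $\|\nabla^2Z\|\le\max\{\gamma,\gamma'\}/4$. Hence

$$
\langle\nabla A_0(a)-\nabla A_0(a'),a-a'\rangle\ge\tfrac14\max\{\gamma,\gamma'\}\|a-a'\|^2.\tag{A.12}
$$

The function $P_0$ is coercive; let $(a^*,b^*)$ minimize it. If $\|a^*\|\le1/2$, stationarity in $b$ gives $b^*\ge\delta/4$, and stationarity in $a_0$ gives $\psi'(\|a^*\|)\ge\delta/4-\tau$. In all cases, therefore, $\max\{\psi'(\|a^*\|),\tau\}\ge\delta/8$. It follows that

$$
\gamma^*:=\gamma(\|a^*\|)\ge(1+\delta^{\theta-1}/32)^{-1}\ge\max\{16\delta,\ \delta^{1-\theta}/2\}.
$$

Let $(d_a,d_b)=(a-a^*,b-b^*)$, and let $d_0$ be the $a_0$-component of $d_a$. By (A.12),

$$
I:=\langle\nabla A_0(a)-\nabla A_0(a^*),d_a\rangle+(4+1/\delta)d_b^2\ge\tfrac{\gamma^*}4\|d_a\|^2+d_b^2/\delta\ge4|d_0d_b|.
$$

Consequently $\langle\nabla P_0,(d_a,d_b)\rangle=I-2d_0d_b\ge I/2$, which gives $I\le16\|\nabla P_0\|^2/\gamma^*$. Convexity of $A_0$ gives $P_0-\min P_0\le I+|d_0d_b|\le2I$. ∎

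**Cutoff functions.** Fix a smooth $\Gamma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing between them, with $\Gamma'\le2$. Define

$$
\omega(t)=1-\Gamma(|t|-1),\qquad\Psi(t)=\Gamma(2t-1),\qquad\phi(t)=\int_0^t\omega(l/3)\,dl,
$$

$$
\Theta(z_1,\dots,z_k)=1-\Gamma\Big(\sum_l\Gamma(z_l-1)\Big).
$$

Thus $\phi(t)=t$ on $[-3,3]$ and $|\phi|\le6$. Also $\Theta=1$ if all arguments are at most $1$, and $\Theta=0$ if one is at least $2$.

The first three derivatives of $\Theta$ are bounded independently of $k$. Indeed, they vanish unless the inner sum is at most $1$. There, its gradient is bounded because $(\Gamma')^2\le C\Gamma$, and its higher derivatives are diagonal.

**Variables.** Let $x\in(\mathbb R^d)^T$ and $y=(a,u,b,b')$, where

$$
a\in\mathbb R\times(\mathbb R^d)^T,\qquad u\in(\mathbb R^d)^{T\times2n},\qquad b,b'\in\mathbb R.
$$

The scalar component of $a$ is $a_0$. Every copy of $\mathbb R^d$ carries a hidden unit vector. Let $\pi(z)=\omega(\|z\|/\Lambda)z$ for a constant $\Lambda\ge2$. The *hidden coordinates* $x_i,a_i,u_{ij}$ are the inner products of the blocks of $\pi(x),\pi(a),\pi(u)$ with these vectors.

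Choose a small constant $c_1$, and then a sufficiently small constant $c_2$. Put

$$
\varrho^2=c_2R\tau,\qquad\bar x_i=x_i/\varrho,\qquad\bar a_i=a_i/R,\qquad\bar u_{ij}=u_{ij}/\tau,
$$

with $\bar x_0=4$ and $\bar u_{i0}=2$. Write $\omega_a=\omega(2\|a\|/R)$ and $\omega_u=\omega(\|u\|)$. We use one family of instances for each phase.

**Family I.** Let $T=\lfloor\varrho^{-2}\rfloor$ and $t_i=\Gamma(\bar x_{i-1}-2)\Theta(\bar x_i,\dots,\bar x_T)$. Set

$$
V=\tfrac12\|x\|^2-\varrho^2\sum_{i=1}^TV_0(\bar x_i),\qquad
D=c_1R\tau\,\omega_a\sum_{i=1}^Tt_i\bar a_i,
$$

$$
p_i=2\omega_a\Psi(2\bar a_i/c_1),\qquad z_i=\bar x_i.
$$

Here $V_0$ is smooth and nondecreasing, vanishes on $(-\infty,1/2]$, has slope $C_0$ on $[1,3]$, and is constant on $[4,\infty)$. The large constants $C_0$ and $\Lambda$ are fixed in Lemma A.10.

**Family II.** Let $T=1$, $\Lambda=2$, $V=\frac12\|x\|^2$, $p_1=2\omega_a$, $z_1=\bar a_1$, and

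$$
D=c_1x_1a_1\,\Gamma\Big(1+\nu\log\frac{x_1^2+a_1^2}{\tau^4}\Big).
$$

This function is zero when $|x_1|,|a_1|<\vartheta:=\tau^2e^{-1/\nu}$.

**The losses.** In both families, define for $1\le j\le2n$

$$
\beta_{ij}=\Gamma(2np_i-j+1),\qquad \ell_{ij}=2\tau^2\beta_{ij}\Psi(\bar u_{i,j-1})\phi(\bar u_{ij}),
$$

$$
o_i=\frac1n\sum_{j>n}\Psi(\bar u_{ij}),\qquad Q_i=2\varrho^2\Gamma(p_i-1)(6+\phi(z_i))\ge0.
$$

The links $\ell_{ij}$ form chain $i$, whose length is controlled by $p_i$. The term $Q_i$ pushes $z_i$ forward once the second half of that chain is reached. Set

$$
Z=D+\sum_iQ_i,\qquad A=V+\psi(\|a\|)-Z,
$$

$$
E=\omega_u\sum_{i,j}(2\tau^2\beta_{ij}^2-\ell_{ij})+\sum_i(1-\omega_uo_i)Q_i,
$$

$$
S=-\omega_u\sum_{i,j}\ell_{ij}\,\Theta(4\bar u_{ij},\dots,4\bar u_{i,2n}).
$$

The function $S$ isolates the next link, which we move into the lower level. For a constant $C_1\ge1$ fixed in Lemma A.9, put $\omega_b=\omega(b'/(C_1\tau))$ and $\tilde b=b'-\omega_bS$. The instance is

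$$
g=\tfrac12b^2+\tfrac12\tilde b^2,\qquad
f=A+\tfrac12\|u\|^2+E-S+\phi(b')+2b^2-b(1+a_0)+C.
$$

**Lemma A.8.** Each $Z(x,\cdot)$ satisfies the hypotheses of Lemma A.7, and

$$
\|\nabla^jS\|\le C\tau^{2-j}\ \ (0\le j\le3),\qquad
|E|+\|\nabla_uE\|^2\le CR\tau,\qquad\|\nabla_aE\|\le C\tau.\tag{A.13}
$$

Assumption 3.1 holds with absolute constants. Moreover, $\|\nabla(g-g_0)\|\le C\tau^2$, where $g_0=\frac12(b^2+b'^2)$.

*Proof.* In Family I, $p_i\ne0$ requires $\bar a_i>c_1/4$ and $\|a\|<R$. Thus at most $16/c_1^2$ chains contribute at any point. The terms of the other chains vanish with all their derivatives.

Within a chain, at most one $\beta_{ij}$ lies strictly between $0$ and $1$. At most one summand of $S$ has $\Psi\Theta\ne0$, since this requires $\bar u_{i,j-1}>1/2$ and $\bar u_{il}<1/2$ for all $l\ge j$. For the same reason, at most one $t_i$ is nonzero.

Each differentiation costs a factor $C/R$ for $\omega_a$, $p_i$, and $\bar a_i$. It costs $C/\varrho$ for $t_i$ and $\bar x_i$, and $C/\tau$ for $\beta_{ij}$ and $\bar u_{ij}$. The Hessian of $\sum_j\ell_{ij}$ in the coordinates $u_{ij}$ is tridiagonal, and that of $\sum_iV_0(\bar x_i)$ in the coordinates $x_i$ is diagonal. Also, $\|\nabla o_i\|^2+\|\nabla^2o_i\|\le C/(R\tau)$ on the support of $\omega_u$. Since $n\tau^2\asymp\varrho^2\asymp R\tau$ and $T\varrho^2\le1$, these facts give (A.13) and bounded Hessians for $E$, $V$, and $\sum_iQ_i$.

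They also give $\|\nabla_a^j\sum_iQ_i\|\le C(c_1)c_2\tau R^{1-j}$ for $j=1,2$. It remains to bound $D$.

- In Family I, $\|\nabla^2D\|\le C$ and $\|\nabla_a^jD\|\le Cc_1\tau R^{1-j}$, where the last $C$ is independent of $c_1,c_2$. Our choice of constants gives $\|\nabla_aZ\|<\tau/2$ and $\|\nabla_a^2Z\|\le\nu/4$.
- In Family II, the $j$-th derivative of the logarithmic cutoff is at most $C\nu(x_1^2+a_1^2)^{-j/2}$ for $j=1,2$. Hence $\|\nabla_xD\|+\|\nabla^2D\|\le Cc_1$ and $\|\nabla_aD\|\le C|x_1|$. For $\|a\|\le2$, we have $\partial_{a_0}D=0$ and $\|\nabla_a^2D\|\le Cc_1\nu$. For larger $\|a\|$, we have $\gamma\ge1/2$.

This verifies the hypotheses of Lemma A.7.

The function $f$ has a Lipschitz gradient, and the additive constant can be chosen so that $f\ge0$. The growth condition follows. Finally,

$$
g-g_0=-b'\omega_bS+\tfrac12\omega_b^2S^2
$$

has $j$-th derivative at most $C\tau^{3-j}$ for $j\le3$. Replacing $b'$ by $\tilde b$ is a global diffeomorphism of the $y$-space with Jacobian $I+O(\tau)$. Such a change preserves PL inequalities up to a constant factor, so $g$ is PL. The bounds at the origin are immediate. ∎

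**Lemma A.9.** Both families satisfy Assumption 3.2 with $\alpha=2-\theta$.

*Proof.* Fix $x$ and use the coordinates $(a,u,b,\tilde b)$. Up to an additive constant, $h_\delta/\delta$ equals

$$
P=P_1+\tfrac12\|u\|^2+E-(1-\omega_b)S,\qquad P_1=P_0(a,b)+\frac{\tilde b^2}{2\delta}+\phi(\tilde b).
$$

The part in $\tilde b$ is $1$-strongly convex, so $P_1$ is $c\delta^{1-\theta}$-PL by Lemma A.7. The gradient of $(1-\omega_b)S$ is at most $C\tau$, uniformly in $C_1\ge1$. We prove

$$
|P-\min P_1|\le C\delta^{\theta-1}\|\nabla P\|^2.\tag{A.14}
$$

This suffices. Since $P$ is coercive, (A.14) at a minimizer gives $\min P=\min P_1$. Thus $P$ is $c\delta^{1-\theta}$-PL, and $h_\delta$ is $c\delta^{2-\theta}$-PL. Let $c_0\le1/8$ be a constant chosen below.

*Case 1: $\|\nabla P\|\ge c_0\max\{\tau,\delta\}$.* By (A.13), $\|\nabla P_1\|\le C\|\nabla P\|$ and $\|u\|^2\le2\|\nabla P\|^2+CR\tau$. Inequality (A.14) follows from

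$$
R\tau\le2\tau^{1+\theta}\le2\delta^{\theta-1}\max\{\tau,\delta\}^2.
$$

*Case 2: $\|\nabla P\|<c_0\max\{\tau,\delta\}$.* Let $u^*(a)$ be the vector whose $(i,j)$ block is $2\tau\beta_{ij}$ times the hidden unit vector. Its Jacobian is bounded, since only boundedly many $\beta_{ij}$ have nonzero derivative at a point. We claim that, near the given point,

$$
P=P_1+\tfrac12\|u-u^*(a)\|^2.\tag{A.15}
$$

This gives $\|u-u^*\|+\|\nabla P_1\|\le C\|\nabla P\|$, and hence (A.14).

If $\|a\|>R$, then $E$, $S$, and $u^*$ vanish locally, proving the claim. Suppose $\|a\|\le R$. The bound on $\partial_bP$ gives $b\ge\delta/4$. Then $\partial_{a_0}P\le C\tau-\delta/4$, so $\delta\le C'\tau$ with $C'\ge1$ independent of $c_0$ and $C_1$. The bound on $\partial_{\tilde b}P$ gives $|\tilde b|\le2\delta$.

Choose $C_1=3C'$ and $c_0=1/(10C')$. Then $\omega_b=1$ locally and $\|\nabla P\|<\tau/10$. By (A.13), $\|u\|<1$. Consequently, with $\beta_{i,2n+1}=0$,

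$$
\begin{aligned}
\frac{\partial_{u_{ij}}P}{\tau}={}&\bar u_{ij}-2\beta_{ij}\Psi(\bar u_{i,j-1})\phi'(\bar u_{ij})\\
&-2\beta_{i,j+1}\Psi'(\bar u_{ij})\phi(\bar u_{i,j+1})-\frac{Q_i}{n\tau^2}\Psi'(\bar u_{ij})\mathbf 1_{j>n}.
\end{aligned}
$$

This is at most $\bar u_{ij}$ when $\bar u_{ij}<0$, and at least $1$ when $\bar u_{ij}\ge3$. Hence all $\bar u_{ij}$ lie in $(-1/10,3)$.

Suppose $j$ is the first index in a chain with $\beta_{ij}=1$ and $\bar u_{ij}\le1$. Then $\Psi(\bar u_{i,j-1})=1$, and the displayed expression is at most $1-2+8/10<-1/10$. This is a contradiction. Thus $\bar u_{ij}>1$ whenever $\beta_{ij}=1$.

If $\beta_{ij}$ is not locally zero, then $j=1$ or $\beta_{i,j-1}=1$. So $\ell_{ij}=2\tau\beta_{ij}u_{ij}$ locally for all $i,j$. If $Q_i$ is not locally zero, then $p_i\ge1$ and $o_i=1$ locally. Substituting into $E$ proves (A.15). ∎

**Lemma A.10.** In both families, $\Phi$ is differentiable. If $|x_T|<\vartheta$, then $\|\nabla\Phi(x)\|\ge\varrho$ in Family I and $\|\nabla\Phi(x)\|\ge cR$ in Family II.

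*Proof.* On $Y^*(x)$, we have $b=0$ and $b'=S$, so $f=A+\frac12\|u\|^2+E+C$. We claim that $\min_u(\frac12\|u\|^2+E)=0$. For $\|u\|\ge1$, the expression is positive by (A.13). For $\|u\|<1$, it is at least $\frac{\tau^2}2\sum_{i,j}(|\bar u_{ij}|-2\beta_{ij})^2$, and it vanishes at $u^*(a)$.

Thus $\Phi=\min_aA+C$. By strong convexity, the minimizer $a^*$ is unique and $\nabla\Phi=\nabla_xA(x,a^*)$. Below, all functions of $a$ are evaluated at $a^*$.

*Family I.* We have $\|\nabla_xZ\|\le C\varrho$ independently of $C_0$ and $\Lambda$. Fix $C_0\ge C+4$. Then $\|\nabla\Phi-x\|$ is bounded independently of $\Lambda$, so a large $\Lambda$ handles $\|x\|\ge\Lambda$.

For $\|x\|<\Lambda$, let $i$ be the smallest index with $\bar x_l\le1$ for all $l\ge i$. If $\bar x_{i-1}\le3$, then

$$
\partial_{x_{i-1}}\Phi\le\varrho(3-C_0+C)\le-\varrho.
$$

Otherwise $t_i=1$, all other $t_l$ vanish, and $\partial_{x_i}D=0$. Since $\psi'(\|a^*\|)=\|\nabla_aZ\|<\tau/2$, we have $\|a^*\|<R/2$. Stationarity in $a_i$ gives $\bar a_i\ge c_1-C(c_1)c_2\ge c_1/2$, so $p_i=2$. Therefore

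$$
\partial_{x_i}\Phi\le\varrho\big(\bar x_i-2\phi'(\bar x_i)\big)\le-\varrho.
$$

*Family II.* For $\|x\|\ge2$, use $\|\nabla\Phi-x\|\le Cc_1\le1$. Otherwise, $\|\nabla_aZ\|\le C\vartheta+Cc_2\tau<\tau/2$, so $\|a^*\|<R/2$ and $p_1=2$ locally. Stationarity in $a_1$ gives $\nu a_1=2c_2\tau+O(\vartheta)$. Hence $a_1\ge c_2R>\tau^2$, the logarithmic cutoff equals $1$ locally, and

$$
\partial_{x_1}\Phi=x_1-c_1a_1\le-c_1c_2R/2.\qquad∎
$$

### A.6 Proof of Theorem 4.2

**The oracle.** Give every worker the same instance. The gradient of $f$ is exact. The stochastic gradient of $g$ is

$$
\nabla g_0+\frac\zeta p\nabla(g-g_0),\qquad\zeta\sim\mathrm{Bernoulli}(p),\qquad\frac1p=\max\Big\{1,\Big(\frac{\sigma}{C\tau^2}\Big)^m\Big\}.
$$

It is exact if $p=1$. Otherwise, $\mathbb E|\zeta/p-1|^s\le2p^{1-s}$ and Lemma A.8 verify Assumption 3.3 for a large constant $C$.

**Stages.** Arrange the hidden coordinates into $nT$ stages $(i,j)$, $1\le j\le n$, in lexicographic order. For $j<n$, stage $(i,j)$ consists of $u_{ij}$. Stage $(i,n)$ contains $u_{in},\dots,u_{i,2n}$ and $x_i$. In Family I, it also contains $a_{i+1}$ if $i<T$, and the direction of $a_1$ is public. In Family II, it also contains $a_1$.

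Consider the region where all coordinates beyond the first $k$ stages have modulus below $\vartheta$. There, **$f$ does not depend on these coordinates, and $g$ depends on none beyond stage $k+1$**, with the public norms $\|x\|,\|a\|,\|u\|$ held fixed. To check this, let stage $k+1$ be $(i,j)$.

- Later links in chain $i$ vanish through $\Psi$. Later chains vanish through $p_{i'}=0$.
- The link $\ell_{ij}$ enters $f$ with the factor $1-\Theta=0$.
- Each $Q_{i'}$ enters $f$ as $-\omega_uo_{i'}Q_{i'}$, and $o_{i'}=0$ for $i'\ge i$.
- In Family I, $t_{i'}=0$ for $i'>i$. In Family II, $D=0$.
- The functions $\Theta$ and $V_0$ are constant in arguments this small.

**Progress.** Choose the hidden unit vectors independently and uniformly. Suppose the algorithm uses $N_0$ rounds, and condition on its random bits and all the Bernoulli variables. Let $k_t$ count the rounds among the first $t$ in which some worker draws $\zeta=1$.

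Define a surrogate run by answering round $t$ with all hidden vectors beyond stage $k_t$ replaced by zero. Its round-$t$ queries are independent of the vectors beyond stage $k_{t-1}$. Since $\|\pi\|\le2\Lambda$, each corresponding true hidden coordinate has second moment at most $4\Lambda^2/d$. The same holds for the output and the stages beyond $k_{N_0}$.

For large $d$, all these coordinates are below $\vartheta$ with probability at least $0.99$, by Chebyshev's inequality and a union bound. On this event, the stage property shows inductively that the real and surrogate runs coincide.

We have $\mathbb Ek_{N_0}\le N_0\min\{1,Kp\}$. If

$$
N_0\le\frac{nT}4\max\Big\{1,\frac1{Kp}\Big\},
$$

then $k_{N_0}<nT$ with probability at least $3/4$. Thus the output has $|x_T|<\vartheta$ with probability above $2/3$. By averaging, this holds for some fixed hidden vectors.

**Parameters.** Let $\theta>0$. In Family I, take $\tau=(C\epsilon)^{2/(1+\theta)}$, so that $\varrho>\epsilon$ and $nT\ge c\tau^{-2}$. In Family II, take $\tau=(C\epsilon)^{1/\theta}$, so that $cR>\epsilon$ and $n\ge R_0\tau^{\theta-1}$. By Lemma A.10, the two families give the two terms of $\mathcal N(\epsilon)$. Taking the larger proves part 1.

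For $\theta=0$, use Family II with $p=1$. The gradient bound $cR\ge cR_0$ is independent of $\tau$, while $n\to\infty$ as $\tau\to0$. This proves part 2. ∎

### A.7 Proof of Theorem 4.3

**Part 1.** Fix $x$, and recall that $f\le\Phi$ at every minimizer of $h_\delta$. Any $z\in Y^*$ lies within $\delta^{1-\alpha}\|\nabla_2f(z)\|/\mu$ of such a minimizer. If $\alpha<1$, letting $\delta\to0$ gives $f(z)=\Phi$.

Now let $\|\nabla_2f\|\le C_f$ and let $\alpha$ be arbitrary. We use a topological argument, in the spirit of [19]. Let $\pi_0$ and $\pi_\delta$ be the gradient-flow limit maps of $g$ and $h_\delta$. By (F1) and (F2), $Y^*$ is a closed subset and a connected manifold without boundary. On $Y^*$, we have $\|\pi_\delta(z)-z\|\le C_f\delta^{1-\alpha}/\mu$. Consider the homotopy

$$
Y^*\ni z\longmapsto\pi_0\big(z+t(\pi_\delta(z)-z)\big)\in Y^*,\qquad0\le t\le1.
$$

It moves every point by at most $(1+\kappa)C_f\delta^{1-\alpha}/\mu$, so it is proper. Hence $\pi_0\circ\pi_\delta:Y^*\to Y^*$ has degree $1$ modulo $2$ and is surjective.

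Every $z\in Y^*$ is therefore $\pi_0(y)$ for a minimizer $y$ of $h_\delta$. Since $\|\nabla_2g(y)\|\le\delta C_f$, (F1) gives $\|z-y\|\le\delta C_f/\mu$. Thus $f(z)\le\Phi+\delta C_f^2/\mu$, and we let $\delta\to0$.

**Part 2.** This is Lemma A.3.

**Part 3.** Take $x\in\mathbb R$, $y=(a_0,a_1,b)$, and

$$
g=\tfrac12b^2,\qquad f=\psi(\|a\|)-xa_1+2x^2+2b^2-b(1+a_0)+C\ge0.
$$

Lemma A.7 with $Z=xa_1$ verifies Assumption 3.2, uniformly in $\tau$. As $\tau\to0$, $\psi'$ converges uniformly. The PL inequality, written as $\|\nabla h(y)\|^2\ge2\mu\delta^\alpha(h(y)-h(y'))$ for all $y,y'$, passes to the limit. So does Assumption 3.1.

In the limit, the convex conjugate $\psi^*$ has derivative $l+R_0l^\theta$ for $l>0$. Therefore

$$
\Phi(x)=C+2x^2-\psi^*(|x|)=C+\frac32x^2-\frac{R_0}{1+\theta}|x|^{1+\theta},
$$

and $1+\theta=3-\alpha$. ∎
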